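# On the Polynomial Degree of Mamba, Transformers and Their Hybrids: An Exact Exponent for Every Architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial degree has been proposed as a measure of how many tokens a sequence model can bring into one interaction. For polynomial surrogates of the layers, it ranks selective state-space (S6) layers far above attention. We determine this measure for the layers themselves, with exponential gates, softmax and nonlinear feed-forward blocks. On inputs of length $L$, and for networks with polylogarithmic head counts and Lipschitz constants, the largest approximate degree of Mamba is $\tilde\Theta(\sqrt L)$ **at every fixed depth**. That of a softmax Transformer with $k$ layers is $\tilde\Theta(L^{1-2^{-k}})$, so the ranking reverses at two layers. Both statements follow from one formula, with matching upper and lower bounds, that covers every ordering of attention, S6 and non-selective layers and every scratchpad length up to $L$. In this formula, S6 layers below the last attention layer contribute nothing, while those above it are together worth exactly one attention layer.

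## 1. Introduction

Modern sequence models mix tokens through softmax attention, through recurrences such as the S6 layer of Mamba (Gu & Dao, 2023), or through both. Comparing these designs calls for a scale on which all of them can be placed.

Cohen-Karlik et al. (2025) proposed the degree of the output as a multivariate polynomial in the tokens. After replacing the S6 gate by a polynomial, they showed that one layer has degree about $L$, whereas a linear attention layer has degree 3. They argued informally that softmax attention also has a degree independent of $L$. They left open the analysis of the full architectures and a formal account of the trade-offs in hybrids.

The full architectures are not polynomials, so the appropriate quantity is the least degree of a polynomial that approximates them. Some bound on the weights is also needed: with Lipschitz constant $L$, one averaging layer can count exactly and compute parity. On the other hand, attention needs a score gap of about $\ln L$ merely to single out one token. We therefore allow weights that grow polylogarithmically, and we determine the degree of every architecture in this regime (Table 1).

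| Architecture | Largest approximate degree |
|---|---|
| Non-selective layers, any fixed depth | $1$ |
| Mamba, any fixed depth | $L^{1/2}$ |
| $k$ softmax layers | $L^{1-2^{-k}}$ |
| $k$ softmax layers, with S6 layers only below the last one | $L^{1-2^{-k}}$ |
| $k$ softmax layers, with some S6 layer above the last one | $L^{1-2^{-k-1}}$ |
| $k$ softmax layers and $1\le T\le L$ scratchpad tokens | $T^{2^{-k}}L^{1-2^{-k}}$ |

*Table 1. All entries are tight up to polylogarithmic factors, with $k\ge1$.*

**Our main contributions** are as follows. (i) We prove that the real-valued layers reduce to a discrete model with arbitrarily small error. (ii) We show that a whole stack of S6 layers is, up to polylogarithmic factors, no harder to approximate than one conjunction, even at exponentially small error. (iii) We derive the exact degree exponent of every hybrid and attain it with standard components. (iv) We deduce that architectures with different exponents are separated on average, even if the weaker one has bidirectional attention, unlimited precision and any polynomial width.

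## 2. Related Work

Circuit upper bounds place Mamba and Transformers in the same class, $\mathsf{TC}^0$ (Merrill et al., 2024). Finer comparisons use formal languages (Sarrof et al., 2024) or memory (Jelassi et al., 2024). Chen et al. (2025) proved a depth hierarchy for causal Transformers of small width and precision. Ye et al. (2026) extended their method to hybrids, and Cooper et al. (2026) study layer order under memory constraints. Scratchpad length for hard attention is studied by Amiri et al. (2025) and Baliga & Kim (2026).

Our tools come from the theory of approximate degree, which begins with the $\Theta(\sqrt L)$ bound for conjunctions (Nisan & Szegedy, 1994). Building on Sherstov (2018), Bun et al. (2019) showed that a layer of conjunctions turns degree $D$ into $\tilde O(\sqrt{LD})$. This gives $\tilde O(L^{1-2^{-k}})$ for linear-size circuits of depth $k$. We use their argument for attention. Applied layer by layer, however, it would charge each S6 layer as much as an attention layer.

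To remove that charge we draw on Aaronson et al. (2019), who proved that each fixed star-free language has quantum query complexity $\tilde O(\sqrt L)$, and on the divide-and-conquer method of Childs et al. (2022). Our automata vary with position and have superpolynomially many states, and we need exponentially small error, so a new bound is required.

The hard functions in our lower bound are essentially those of Bun & Thaler (2017) and Bun et al. (2018). We give a short proof of their amplification step and show that each step costs exactly one layer.

## 3. Background

**Notations.** Logarithms are to base 2, and $C,c>0$ denote absolute constants that may change between occurrences. We write $[\mathcal E]$ for the indicator of an event. A prompt is $x\in V^L$, where $V$ is a finite vocabulary and $L\ge2$.

A real function on a product of finite sets has *degree* at most $D$ if it is a sum of functions that each depend on at most $D$ coordinates. This is ordinary polynomial degree in the one-hot encodings. For $f$ with values in $[0,1]$, let $\deg_\varepsilon f$ be the least degree of a function $P$ with $|P-f|\le\varepsilon$. Where $f$ is undefined, we require $-\varepsilon\le P\le1+\varepsilon$.

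**Layers.** A network starts from $u_t=e_t(x_t)\in\mathbb R^d$. The maps $e_t$ are arbitrary, which allows any positional encoding. A layer with $H$ heads and window $K$ computes

$$u'_t=\varphi_t(u_{t-K},\dots,u_t,h^1_t,\dots,h^H_t),$$

where positions below 1 are omitted. Each head has its own value maps $v_j:\mathbb R^d\to\mathbb R^d$ and its own scores or gates. There are three types of layers.

- **Attention ($\mathsf A$).** Here $h_t=\sum_{j\in M_t}\alpha_{tj}v_j(u_j)$, where $\alpha_{t\cdot}$ is the softmax of the scores $s_{tj}(u_t,u_j)$. The mask $M_t$ is any nonempty subset of $\{1,\dots,\max(t,L)\}$, so the prompt may be read bidirectionally.
- **Selective ($\mathsf S$).** Here $h_0=0$ and
$$h_t=\bar A_th_{t-1}+(1-\bar A_t)v_t(u_t),\qquad \bar A_t=\exp\big(-e^{g_t(u_t)}\big).\tag{1}$$
- **Fixed gate ($\mathsf F$).** This is the recurrence in (1), with input-independent $\bar A_t\in[0,1]$.

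We call $\mathsf S$ and $\mathsf F$ layers *recurrent*. Type $\mathsf F$ includes non-selective layers with positive decay, and linear attention normalized by $1/t$. An *architecture* of depth $Q\ge1$ is a word $w\in\{\mathsf F,\mathsf S,\mathsf A\}^Q$ that lists the layers from bottom to top.

**Output and scratchpad.** The network first generates $T$ scratchpad tokens, where $0\le T\le L$. For $i=1,\dots,T$, it computes logits from the top vector at position $L+i-1$ and appends the token with the largest logit. It then returns $f(x)=\rho(u)\in[0,1]$, where $u$ is the top vector at position $n=L+T$. We regard $f(x)$ as defined if each winning logit leads by at least 1. For $T=0$ this is no restriction.

**Size.** A network has *size* at most $\Lambda\ge2$ if:

- $H$, $K$, $\log d$, $\log|V|$ and $\|v_j\|_\infty$ are at most $\Lambda$;
- the maps $v_j,s_{tj},g_t,\varphi_t,\rho$ and the logit map are $\Lambda$-Lipschitz in the sup norm.

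Arithmetic is exact. Scores and timescales need not be bounded, and no uniform contraction is assumed.

**Mamba.** Consider one S6 coordinate with $A<0$, input $X_t$ and step size $\Delta_t$, the softplus of an affine function of $u_t$. With the zero-order hold it is exactly (1), for

$$g_t=\ln(|A|\Delta_t),\qquad v_t=B_tX_t/|A|.$$

The function $\ln\operatorname{softplus}$ is 1-Lipschitz. The variant $\bar B_t=\Delta_tB_t$ multiplies $v_t$ by $z/(1-e^{-z})$ at $z=|A|\Delta_t$; see Humphries & Midgley (2026). Convolutions, gate branches, normalization and feed-forward blocks are absorbed into the maps $\varphi_t$, using one extra $\mathsf F$ layer for the first convolution.

Clipping to a box that contains all reachable activations makes these maps globally Lipschitz. A pre-normalized Mamba or Transformer therefore has size polynomial in its dimensions, its depth, its largest weight, $\log|V|$, the numbers $|A|^{\pm1}$, and the reciprocal of the normalization stabilizer.

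For lower bounds we use only *standard* networks. These consist of token embeddings, additive positional encodings, causal dot-product attention, S6 channels with separate step sizes, and residual ReLU blocks of constant depth after the embedding and after each layer.

## 4. Theoretical Results

Section 4.1 reduces networks to a discrete model. Section 4.2 states the degree formula and the lemmas behind it, and Section 4.3 derives separations. Complete proofs of the formula and the lemmas are in Appendix A.

### 4.1 Model Simplifications

In a *discrete network*, position $t$ carries a *label* $z_t$ from a finite set $Z_t$. The initial labels are the tokens. A discrete layer outputs

$$z'_t=(z_{t-K},\dots,z_t,R^1_t,\dots,R^W_t),$$

where each *register* $R_t$ is empty or holds a pair $(j,z_j)$. Each register follows its own rule.

- In type $\mathsf A$, the index $j$ is the smallest maximizer over a mask $M_t$ of a real score $\pi_{tj}(z_t,z_j)$.
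- In type $\mathsf S$, there are sets $\Omega_t\subseteq Z_t$. If $z_t\in\Omega_t$ then $R_t=(t,z_t)$, and otherwise $R_t=R_{t-1}$. The register starts empty.
- Type $\mathsf F$ is type $\mathsf S$ with every $\Omega_t\in\{\emptyset,Z_t\}$.

The set $Z'_t$ consists of all tuples of this format, whether reachable or not. Indices are restricted to $j\in M_t$ in type $\mathsf A$ and to $j\le t$ in recurrent layers. Each layer is thus defined on the whole product of its input label sets. Scratchpad tokens and the output in $[0,1]$ are functions of the top labels.

**Lemma 1.** *Let $f$ be computed by a network of depth $Q$ and size $\Lambda$, and let $0<\varepsilon<1/2$. There is a random discrete network $f_\omega$, with the same architecture and scratchpad length, such that $|\mathbb E f_\omega(x)-f(x)|\le\varepsilon/2$ wherever $f$ is defined. Its label sets have at most $2^B$ elements, where $B$ is an integer with*

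$$\max\{\log 2n,\ K+W+1,\ Q,\ \log(1/\varepsilon)\}\le B\le(\Lambda\log L/\varepsilon)^{CQ^2}.$$

The reason is that every head is an average, which can be estimated by sampling positions. For an S6 head, a sample is a register that is overwritten at time $t$ with probability $1-\bar A_t$.

### 4.2 Expressivity

Let $k$ be the number of attention layers in $w$. Let $\sigma=1$ if $w$ has an $\mathsf S$ layer with no attention layer above it, and $\sigma=0$ otherwise. Define

$$\mathcal D(w,L,T)=L^{1-2^{-(k+\sigma)}}+[k\ge1]\cdot T^{2^{-k}}L^{1-2^{-k}}.$$

**Theorem 1.** *Let $w$ be an architecture of depth $Q$, and let $0\le T\le L$.*

*(i) Every network with architecture $w$, size $\Lambda$ and $T$ scratchpad tokens satisfies, for $0<\varepsilon<1/2$,*

$$\deg_\varepsilon f\le(\Lambda\log L/\varepsilon)^{CQ^3}\,\mathcal D(w,L,T).$$

*(ii) For $L\ge L_0(w)$, some standard network with architecture $w$, size $(\log L)^C$, $T$ scratchpad tokens and $|V|<2L$ computes a Boolean function $f$, defined on all prompts, with*

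$$\deg_{\frac12-\frac1{2L}}f\ge c\,\mathcal D(w,L,T)/\log^8L.$$

The upper bound rests on the next two lemmas, in which $B$ is as in Lemma 1. A *box* is an event of the form "$z_t\in\Psi_t$ for all $t$". The sets $\Psi_t$ are arbitrary and may be empty.

**Lemma 2.** *Consider a stack of $q\ge0$ discrete recurrent layers and an integer $E\ge1$. Every box in its output labels, viewed as a function of its input labels, has*

$$\deg_{2^{-E}}\le B^{C(q+1)}\sqrt{nE}.$$

This is the central step. The depth of the stack does not affect the exponent of $n$ or of $E$. The proof alternates between two observations. Prescribing the state of a layer at the end of an interval is a box in the labels one level below. Conversely, if states at the ends of intervals are cheap to approximate, then so are boxes, by a recursion that doubles the degree each time the length quadruples.

A *stage* is one discrete layer of any type on top of $q\ge0$ recurrent layers.

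**Lemma 3.** *Let $\Phi$ be a stage, let $G$ be a $[0,1]$-valued function on the product of its output label sets, and let $0<\delta\le1/2$. Then*

$$\deg_{2\delta}(G\circ\Phi)\le B^{C(q+1)}\sqrt{n\,\big(\deg_\delta G+\log(1/\delta)\big)}.$$

Apart from $\mathsf F$ layers at the very top, an architecture splits into $k+\sigma$ stages. Iterating $D\mapsto\sqrt{LD}$ then gives the exponent $1-2^{-(k+\sigma)}$.

**Matching the bound.** Let $b=\lceil\log L\rceil$, $V=\{0,1\}^b$ and $\Gamma=3840b^3$. For $N\ge1$ with $\Gamma N\le L$, assign to each of the $bN$ bit positions of a word in $V^N$ its own $20b$ nonzero symbols of $V$. Define $\operatorname{Dec}:V^{\Gamma N}\to V^N$ by setting a bit to 1 exactly when all of its symbols occur in the input.

**Lemma 4.** *For every $F:V^N\to\{0,1\}$ and $0<\varepsilon<1/2$,*

$$\deg_\varepsilon(F\circ\operatorname{Dec})\ge\sqrt{N\deg_{\varepsilon+L^{-2}}F}.$$

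One attention layer computes $\operatorname{Dec}$, because each position can search for its own symbols. An S6 layer can watch for a short fixed list of symbols. This suffices for the final application of $\operatorname{Dec}$, when only one output bit is needed.

### 4.3 Separations

The *accuracy* of a network is the probability of a correct answer when it answers 1 with probability $f(x)$. An undefined output counts as an error.

**Theorem 2.** *Let $w$ satisfy $k+\sigma=r+1$, where $r\ge0$. For large $L$ there is a distribution on labeled prompts with the following properties.*

*(i) A standard network with architecture $w$, polylogarithmic size and no scratchpad has accuracy at least $1-1/L$.*

*(ii) Fix $Q$ and $0<\delta\le1/2$, and put $\gamma=c\,\delta\,2^{-r}/Q^3$. For $L\ge L_0(w,Q,\delta)$, every network of depth $Q$ with $k+\sigma\le r$, size at most $L^\gamma$ and at most $L^{1/2-\delta}$ scratchpad tokens has accuracy at most $1/2+L^{-\gamma}$.*

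*Proof.* Take $f$ from Theorem 1(ii) with $T=0$, and let $D=\deg_{1/2-1/(2L)}f$. By duality between the $\ell_\infty$ and $\ell_1$ norms, there is a function $\psi$, orthogonal to all functions of degree below $D$, with $\|\psi\|_1=1$ and $\langle\psi,f\rangle>\frac12-\frac1{2L}$.

Draw $x$ with probability $|\psi(x)|$ and label it $[\psi(x)>0]$. Since $\sum_x\psi(x)=0$, a predictor $g$ has accuracy $\frac12+\langle\psi,g\rangle$. This proves (i).

A network as in (ii) has $\mathcal D\le2L^{1-2^{-r-1}-\delta2^{-r}}$. For small $c$ and large $L$, Theorem 1(i) gives an $L^{-\gamma}$-approximant $P$ of degree below $D$. The probability of a correct answer is at most $P(x)+L^{-\gamma}$ for label 1, and at most $1-P(x)+L^{-\gamma}$ for label 0. These bounds also hold where the output is undefined. Averaging and using $\langle\psi,P\rangle=0$ proves (ii). ∎

For example, one attention layer followed by one S6 layer solves a task on which any fixed number of S6 layers followed by one attention layer stays near chance.

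## 5. Discussion

**Transformers with softmax.** The logarithmic depth separation of Cohen-Karlik et al. (2025) survives for the true gate. A polynomial stack of $Q$ linear attention layers has degree at most $3^Q$, so it needs $Q\ge(\frac12-o(1))\log_3L$ to approximate a one-layer S6 network. Their suggested extension to softmax fails once scores may be polylogarithmic. One softmax layer then matches the degree of Mamba, and two exceed it.

**Role of the assumptions.** We noted above why Lipschitz constants must be bounded. Two other features of the model are also needed. Gates taking the values $\pm1$, which the polynomial surrogate permits, compute parity and have degree $L$. Greedy decoding without a margin computes majority in one step, and majority has degree $\Theta(L)$ (Paturi, 1992).

**Interpretation and intuition.** An S6 layer conducts a few searches that all positions share. An attention layer lets every position conduct its own search, but this raises the exponent beyond $1/2$ only when a later layer, or the scratchpad, collects the results. Starting from a Transformer, three changes have the same effect on the exponent: adding an attention layer, placing an S6 layer on top, and allowing $\sqrt L$ scratchpad tokens. Further S6 layers have no effect.

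## 6. Conclusions

We determined the approximate degree of networks built from softmax attention, S6 and non-selective layers, for every layer order and every scratchpad length up to $L$. The architecture enters only through the number of attention layers and through whether an S6 layer lies above them. Mamba stays at $\sqrt L$ at every fixed depth, while each attention layer halves the distance of the exponent from 1. Appendix B describes the scope of these results.

## A. Proofs

### A.1 Reduction to discrete networks

*Proof of Lemma 1.*

**Step 1: Stability.** Fix the values, and consider one coordinate of a head. For attention, $\partial h_t/\partial s_{tj}=\alpha_{tj}(v_j-h_t)$. For a selective head, the inequality $ze^{-z}\le1-e^{-z}$ gives

$$\Big|\frac{\partial h_t}{\partial g_j}\Big|=e^{g_j}\bar A_j\,|h_{j-1}-v_j|\prod_{l=j+1}^t\bar A_l\le2\Lambda(1-\bar A_j)\prod_{l=j+1}^t\bar A_l.$$

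This is a differential form of the bound of Humphries & Midgley (2026). In both cases the absolute derivatives sum over $j$ to at most $2\Lambda$. The weights on the values are nonnegative and sum to at most 1. Hence moving every $u_j$ by at most $\eta$ moves a head of any type by at most $\Lambda\eta+2\Lambda^2\eta\le3\Lambda^2\eta$.

**Step 2: Sampling.** Give each head $M$ registers, so that $W=HM$. We associate a vector $\hat u_t(z)$ with every label $z\in Z_t$. At the bottom, $\hat u_t=e_t$. Higher up, we apply $\varphi_t$ to the vectors of the window labels and, for each head, to the average of $v_j(\hat u_j(z_j))$ over its registers $(j,z_j)$. An empty register contributes 0. The output and the greedy tokens are computed from the top vectors, with a fixed rule for ties.

The register rules use independent random variables $\omega$. In an attention layer, let

$$\pi_{tj}(z_t,z_j)=s_{tj}\big(\hat u_t(z_t),\hat u_j(z_j)\big)+\omega_{tj},$$

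with $\omega_{tj}$ standard Gumbel. The maximizer then has the softmax distribution. In a recurrent layer, let

$$\Omega_t=\{z:\omega_t\le1-\bar A_t(\hat u_t(z))\},$$

with $\omega_t$ uniform on $[0,1]$. The register at time $t$ then points to $j$ with probability $(1-\bar A_j)\prod_{l=j+1}^t\bar A_l$, which is the weight of $v_j$ in (1).

**Step 3: Error.** Fix a sequence of $n$ tokens. Given the randomness of the lower layers, each register average is a mean of $M$ independent bounded samples. Its expectation is the exact head evaluated on the vectors $\hat u_j$.

Put $\delta=\varepsilon/(4\Lambda(4\Lambda^3)^Q)$ and $M=\lceil2\Lambda^2\delta^{-2}\ln(8QnHd/\varepsilon)\rceil$. By Hoeffding's inequality and a union bound, with probability at least $1-\varepsilon/4$ all averages are within $\delta$ of their conditional expectations. On this event, the largest error $\eta_\ell$ after layer $\ell$ satisfies

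$$\eta_0=0,\qquad \eta_\ell\le3\Lambda^3\eta_{\ell-1}+\Lambda\delta.$$

So $\eta_Q\le(4\Lambda^3)^Q\delta$, and the output and all logits are correct within $\varepsilon/4$.

Apply this to a prompt on which $f$ is defined, followed by its true scratchpad. By the margin condition and causality, the discrete network generates the same tokens on the good event. Thus $|\mathbb Ef_\omega(x)-f(x)|\le\varepsilon/2$.

Finally, $W\le(\Lambda\log L/\varepsilon)^{CQ}$, and a layer turns labels of $\beta$ bits into labels of at most $(K+W+1)(\beta+\log2n)$ bits. Iterating $Q$ times gives the bound on $B$. ∎

### A.2 Two facts about polynomials

A *monomial* is a product $\prod_{t\in I}[z_t=a_t]$.

**Lemma 5.** *Let $P$ have degree at most $D$ and satisfy $|P|\le2$ on a product of $n$ sets, each of size at most $2^B$, where $B\ge\log2n$. Then $P$ is a linear combination of monomials whose absolute coefficients sum to at most $2^{3BD+1}$.*

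*Proof.* Fix a base point $o$. By inclusion–exclusion, $P=\sum_IP_I$, where

$$P_I(z_I)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}P(z_J,o_{J^c}).$$

We have $P_I=0$ for $|I|>D$, and $|P_I|\le2^{D+1}$ otherwise. Expand each $P_I$ in the monomials on $I$. In total there are at most $(1+n2^B)^D\le2^{2BD}$ monomials. ∎

The next lemma and its proof are a special case of Sherstov (2013).

**Lemma 6.** *If $f_1,\dots,f_m$ are Boolean and $\deg_{1/3}f_i\le D$, then $\deg_{2^{-E}}\prod_if_i\le CD(m+E)$ for every integer $E\ge1$.*

*Proof.* Composing each approximant with a fixed univariate polynomial gives $y_i$ of degree $O(D)$, with sign $2f_i-1$ and $|1-y_i^2|\le1/8$. The binomial series gives

$$f_i=\frac12+\frac{y_i}2\sum_{j\ge0}\binom{2j}j4^{-j}(1-y_i^2)^j=\sum_{j\ge0}g_{ij},$$

where $|g_{ij}|\le2\cdot8^{-j}$ and $\deg g_{ij}=O(D(j+1))$. Expand the product and keep the terms with $j_1+\dots+j_m\le m+E$. At most $2^{s+m}$ index tuples have sum $s$, so the error is at most $4^m\sum_{s>m+E}4^{-s}\le2^{-E}$. ∎

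### A.3 Stacks of recurrent layers

An *automaton* has state sets $Y_0,\dots,Y_n$, each of size at most $2^B$, and arbitrary updates $y_t=\tau_t(y_{t-1},z_t)$. Fix an interval $I=\{p+1,\dots,p'\}$ and an entry state $y_p$. A *transition event* prescribes $y_{p'}$. A *box event* requires $y_t\in\Psi_t$ for all $t\in I$. Both are functions of $(z_t)_{t\in I}$.

**Lemma 7.** *Let $\gamma\ge1$ and $B\ge\log2n$. Suppose every transition event, on every interval $I$ and from every entry state, has $\deg_{1/3}\le\gamma\sqrt{|I|}$. Then every box event has $\deg_{2^{-E}}\le CB^5\gamma\sqrt{|I|E}$ for every integer $E\ge1$.*

*Proof.*

**Step 1: A soft counter.** This step is a polynomial analogue of recursive amplitude amplification (Aaronson & Ambainis, 2005). Let $\ell\ge1$ be least with $4^\ell\ge|I|$, so that $\ell\le B$ and $2^\ell\le2\sqrt{|I|}$. Pad $I$ to length $4^\ell$ with unconstrained positions that leave the state unchanged. Form the complete 4-ary tree of subintervals.

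The map $G(s)=s-s^2/4$ sends $[0,4]$ to $[0,1]$. For $\theta\in(0,1]$, a node $J$ and an entry state $y$, define $p_J^y\in[0,1]$ as follows. At a leaf $\{t\}$, let $p_J^y=\theta\,[y_t\notin\Psi_t]$. At a node with children $J_1,\dots,J_4$, let

$$p_J^y=G\big(p_{J_1}^{y}+p_{J_2}^{a_1}+p_{J_3}^{a_2}+p_{J_4}^{a_3}\big),$$

where $a_i$ is the state at the end of $J_i$ in the run from $y$.

Suppose the run on $I$ violates $m$ constraints, of which $m_J$ lie in $J$, and suppose $\theta m\le1$. Since $G(s)=s(1-s/4)$, induction on the height $j$ of $J$ gives, along this run,

$$\theta m_J(1-\theta m/4)^j\le p_J^y\le\theta m_J.$$

Let $\bar p$ be the average of the root values over $\theta=2^{-i}/\ell$ for $i=0,\dots,2\ell$. If $m=0$, then $\bar p=0$. If $m\ge1$, some $i$ has $1/(2\ell)<\theta m\le1/\ell$. Its root value is at least $3/(8\ell)$, so $\bar p\ge1/(8\ell^2)$. Hence $(1-\bar p)^{16\ell^2}$ is within $e^{-2}$ of the indicator of the box event.

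**Step 2: Replacing states by polynomials.** By Lemma 6, the event that $J$ takes state $y$ to state $a$ has an $\eta$-approximant $X_J^{y,a}$ of degree $O(\gamma\sqrt{|J|}\log(1/\eta))$. Set $P_J^y=p_J^y$ at leaves. Elsewhere set

$$P_J^y=\sum_{a_1,a_2,a_3}X_{J_1}^{y,a_1}X_{J_2}^{a_1,a_2}X_{J_3}^{a_2,a_3}\;G\big(P_{J_1}^y+P_{J_2}^{a_1}+P_{J_3}^{a_2}+P_{J_4}^{a_3}\big).$$

Let $\eta_j$ be the maximum of $|P_J^y-p_J^y|$ over all nodes of height $j$, entry states and inputs. If $\eta_{j-1}\le1/4$, every argument of $G$ lies in $[-1,5]$, where $|G|\le2$ and $|G'|\le3/2$. Each triple product is within $7\eta$ of its Boolean value, and exactly one of these values is 1. Therefore

$$\eta_j\le6\eta_{j-1}+14\cdot2^{3B}\eta.$$

Choose $\eta$ so that $3\cdot6^\ell2^{3B}\eta=1/(1000\ell^2)$. Then $\log(1/\eta)=O(B)$, and induction from $\eta_0=0$ gives $\eta_j\le1/(1000\ell^2)$ for all $j\le\ell$.

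The degrees at height $j$ satisfy $D_0\le1$ and $D_j\le2D_{j-1}+CB\gamma2^j$, so $D_\ell\le C\ell B\gamma2^\ell$. Let $\bar P$ be the average of the root polynomials. Then $(1-\bar P)^{16\ell^2}$ is within $0.02$ of $(1-\bar p)^{16\ell^2}$. Hence every box event has

$$\deg_{1/3}\le CB^4\gamma\sqrt{|I|}.\tag{2}$$

**Step 3: Small error.** If $E>|I|$, use the exact representation of degree $|I|$. Otherwise cut $I$ into $E$ intervals of length at most $2|I|/E$, and sum over the states at their right ends. This writes the indicator as a sum of at most $2^{BE}$ products, each of $E$ box events on the short intervals. By (2) and Lemma 6, each product can be approximated within $2^{-(B+1)E}$ in degree $O(B^4\gamma\sqrt{|I|/E}\cdot BE)$. Adding these approximants proves the lemma. ∎

*Proof of Lemma 2.* Write $z_t^i$ for the labels after $i$ layers of the stack. For every $i$, these are the states of an automaton that reads $z_t^0$ and has a single state at time 0. This is clear for $i=0$. The label $z_{t-1}^{i+1}$ contains $z_{t-1}^i$, so together with $z_t^0$ it determines $z_t^i$, by induction. It then determines the new window and registers.

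We claim that a transition event at level $i+1$, on $I=\{p+1,\dots,p'\}$, is a box event at level $i$. Consider each part of the prescribed exit label.

- A window entry at a position in $I$ prescribes $z_t^i$ there. An entry at an earlier position must agree with the entry state.
- Suppose a register is prescribed to be $(j,a)$ with $j>p$. Registers of the entry state have indices at most $p$. So the condition is that $z_j^i=a\in\Omega_j$, and $z_t^i\notin\Omega_t$ for $j<t\le p'$.
- Suppose a register is prescribed to be empty or to have index at most $p$. The condition is that it agrees with the entry state, and $z_t^i\notin\Omega_t$ throughout $I$.

Each requirement is either constant or concerns one label $z_t^i$, which proves the claim.

Transition events at level 0 have degree at most 1. By the claim and Lemma 7 with $E=2$, each further level multiplies $\gamma$ by at most $CB^5$. A last application of Lemma 7, at level $q$, completes the proof. ∎

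### A.4 The upper bound

*Proof of Lemma 3.* For the top layer of the stage, every event $z'_t=a$ is a box in that layer's input labels. For a recurrent layer, this is the claim above with $p=0$.

For an attention layer, $a$ prescribes the window, including $z_t$. For each register it also prescribes a winner $j$ and its label $z_j$, so the winning score is known. Every other index $j'$ in the mask must have a score that is no larger, and strictly smaller if $j'<j$. Since $z_t$ is prescribed, this constrains $z_{j'}$ alone.

Intersections of boxes are boxes, so every monomial in the outputs of $\Phi$ is a box in the outputs of its recurrent stack. Take a $\delta$-approximant of $G$ of degree $D=\deg_\delta G$ and expand it by Lemma 5. Replace each monomial by the approximant from Lemma 2 with $E=3BD+1+\lceil\log(1/\delta)\rceil$. This adds error at most $\delta$ and gives the stated degree. ∎

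*Proof of Theorem 1(i).* It suffices to approximate each $f_\omega$ within $\varepsilon/2$ on all prompts in degree $B^{O(Q)}\mathcal D$. Only finitely many functions $f_\omega$ occur, and by Lemma 1 the corresponding average of their approximants is an $\varepsilon$-approximant of $f$.

**Step 1: Several stages.** Let $\Phi$ consist of $r$ stages with at most $Q$ layers in total. Let $G$ be $[0,1]$-valued of degree at most $D$. Then, for every integer $E\ge1$,

$$\deg_{2^{-E}}(G\circ\Phi)\le B^{O(Q)}\,n^{1-2^{-r}}(D+E)^{2^{-r}}.\tag{3}$$

This is trivial for $E>n$. Otherwise, let $X_i$ be $E+r$ plus the degree needed to approximate $G$, composed with the top $i$ stages, within $2^{i-E-r}$. We have $E+r\le\sqrt{2BnX_i}$. Lemma 3 therefore gives $X_{i+1}\le B^{O(q+1)}\sqrt{nX_i}$, where $q+1$ is the number of layers in the next stage. Iterating from $X_0\le2B(D+E)$ proves (3).

**Step 2: The prompt.** Put $\eta=\varepsilon2^{-B}/6$, so that $\log(1/\eta)=O(B)$. Let $z^*$ be the top label at position $L$.

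Set aside the maximal run of $\mathsf F$ layers at the top. Each output label of an $\mathsf F$ layer depends on at most $B$ input labels, at fixed positions. So $z^*$ depends on at most $B^Q$ fixed labels below that run. The remaining layers form $k+\sigma$ stages: one ends at each attention layer, and if $\sigma=1$ another ends at the highest $\mathsf S$ layer. By (3), for every label $a$,

$$\deg_\eta[z^*=a]\le B^{O(Q)}L^{1-2^{-(k+\sigma)}}.\tag{4}$$

**Step 3: The scratchpad.** Let $\Phi$ now denote the $k$ stages up to the last attention layer, or the identity if $k=0$. The layers above $\Phi$ form an automaton whose state is the top label.

Let $g_a(x)\in[0,1]$ be the output when this automaton is started in state $a$ at time $L$, and generation proceeds from there. Then

$$f_\omega=\sum_a[z^*=a]\,g_a.\tag{5}$$

If $k=0$ or $T=0$, each $g_a$ is constant. Otherwise, let $\zeta=(\zeta_1,\dots,\zeta_T)$ be a candidate list of outputs of $\Phi$ at positions $L+1,\dots,L+T$. The pair $(a,\zeta)$ determines a scratchpad $y(a,\zeta)$ and an output $o(a,\zeta)\in[0,1]$. The $i$-th token of this scratchpad depends only on $a,\zeta_1,\dots,\zeta_{i-1}$. By causality, exactly one candidate is consistent with a given prompt, so

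$$g_a(x)=\sum_\zeta o(a,\zeta)\prod_{i=1}^T\big[\Phi(x,y(a,\zeta))_{L+i}=\zeta_i\big].$$

There are at most $2^{BT}$ terms. Each product is a monomial of degree $T$ composed with $\Phi$, with the last $T$ tokens fixed. Applying (3) with $E=BT+\lceil\log(1/\eta)\rceil$ gives

$$\deg_\eta g_a\le B^{O(Q)}\,T^{2^{-k}}L^{1-2^{-k}}.\tag{6}$$

Substitute the approximants from (4) and (6) into (5). The degrees add, and the total error is at most $2^B\cdot3\eta=\varepsilon/2$. ∎

### A.5 Degree amplification

We use moment matching, as in lower bounds for support estimation (Wu & Yang, 2019). The signed measure below is of the kind used in dual polynomials for OR (Bun et al., 2018). Controlling atypical inputs through the growth of polynomials follows Bun & Thaler (2022).

**Lemma 8.** *For every integer $\kappa\ge1$ there are finitely supported distributions $\nu_0,\nu_1$ on $\{0\}\cup[1,\infty)$ with equal moments up to order $\kappa$, such that $\nu_0(0)\ge1/4$ and $\nu_1(0)=0$. Both satisfy $\mathbb Ee^{\theta\lambda}\le e^{16\theta}$ for $\theta=1/(8\kappa)$.*

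*Proof.* On $X=\{0,1,2\}\cup\{4j^2:1\le j\le\kappa\}$, define

$$\psi(x)=\frac{\prod_{y\in X\setminus\{0\}}(-y)}{\prod_{y\in X\setminus\{x\}}(x-y)}.$$

This is a multiple of a divided difference on $\kappa+3$ points, so it annihilates polynomials of degree at most $\kappa$. We have $\psi(0)=1$. Euler's product for the sine gives

$$|\psi(1)|=2\prod_{j\le\kappa}\Big(1-\frac1{4j^2}\Big)^{-1}\le\pi,\qquad|\psi(2)|=\prod_{j\le\kappa}\Big(1-\frac1{2j^2}\Big)^{-1}<3.$$

Direct calculation gives

$$|\psi(4j^2)|=\frac4{(4j^2-1)(4j^2-2)}\prod_{i=1}^j\Big(1-\frac j{\kappa+i}\Big)\le\frac2{3j^4}e^{-4j^2\theta}.$$

Thus $\|\psi\|_1<8$, and the positive and negative parts of $\psi$ have the same mass, which lies in $[1,4]$. Normalize them to obtain $\nu_0$ and $\nu_1$, respectively. For either distribution,

$$\mathbb Ee^{\theta\lambda}-1\le\theta\,\mathbb E\lambda e^{\theta\lambda}\le\theta\Big(\pi e^{1/8}+6e^{1/4}+\frac83\sum_{j\ge1}j^{-2}\Big)\le16\theta.\qquad∎$$

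*Proof of Lemma 4.* Let $P$ be an $\varepsilon$-approximant of $F\circ\operatorname{Dec}$ of least degree $D$, so $|P|\le2$. Let $R=20b^2N$ be the number of assigned symbols. We claim that, for every integer $\kappa\ge1$,

$$\kappa(D+b)\le R/2\quad\Longrightarrow\quad\deg_{\varepsilon+L^{-2}}F\le D/(\kappa+1).\tag{7}$$

**Step 1: Averaging.** For $\lambda\in[0,\infty)^R$, write $|\lambda|=\sum_s\lambda_s$. Give each assigned symbol $s$ the weight $p_\lambda(s)=\lambda_s/(32R)$. Give the zero symbol the weight $1-|\lambda|/(32R)$, and all other symbols weight 0. These weights sum to 1 identically, so

$$\tilde P(\lambda)=\sum_{x\in V^{\Gamma N}}P(x)\prod_ip_\lambda(x_i)$$

is a polynomial of total degree at most $D$.

Given $z\in V^N$, draw the $\lambda_s$ independently, using $\nu_0$ or $\nu_1$ according to the bit of $z$ to which $s$ is assigned. Put $G(z)=\mathbb E\tilde P(\lambda)$. The expectation of a monomial in $\lambda$ depends on $z$ only through the variables whose exponent exceeds $\kappa$. Hence $\deg G\le D/(\kappa+1)$.

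**Step 2: Typical rates.** If $|\lambda|\le32R$, then $\tilde P(\lambda)$ is the expectation of $P(x)$ for independent tokens with law $p_\lambda$.

A zero bit of $z$ is decoded wrongly only if all its rates are nonzero. This has probability at most $(3/4)^{20b}\le L^{-8}$. A symbol assigned to a one bit has rate at least 1, so it is missing from $x$ with probability at most $e^{-\Gamma N/(32R)}=e^{-6b}\le L^{-8}$. Since $2R\le L$, this case contributes at most $\varepsilon+L^{-7}$ to $\mathbb E|\tilde P(\lambda)-F(z)|$.

**Step 3: Large rates.** By the extremal property of Chebyshev polynomials, a polynomial of degree at most $D$ that is bounded by 2 on $[0,1]$ is bounded by $2(4t)^D$ at $t\ge1$. Apply this along the ray through $\lambda$, with $t=|\lambda|/(32R)>1$. Using $t\le e^{t-1}$ and $D/(32R)\le\theta$, we get

$$|\tilde P(\lambda)-F(z)|\le3\cdot4^De^{\theta(|\lambda|-32R)}.$$

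By Lemma 8 and the hypothesis of (7), the expectation of the right side is at most

$$3\cdot4^De^{-2R/\kappa}\le3\cdot4^De^{-4(D+b)}\le3L^{-5}.$$

Together with Step 2, this gives $|G-F|\le\varepsilon+L^{-2}$ and proves (7).

**Step 4: Choosing $\kappa$.** Let $D'=\deg_{\varepsilon+L^{-2}}F$. We may assume $1\le D'\le N$. For $\kappa=\max(1,\lfloor D/D'\rfloor)$ the conclusion of (7) is false, so its hypothesis is false. Since $\kappa\le(D+D')/D'$, it follows that

$$(D+D')(D+b)>10b^2ND'.$$

Thus $D+\max(D',b)>3b\sqrt{ND'}$. As $\max(D',b)\le b\sqrt{ND'}$, we obtain $D\ge\sqrt{ND'}$. ∎

### A.6 The lower bound

*Proof of Theorem 1(ii).* If $k+\sigma=0$, a network that copies one bit of the last prompt token suffices. Otherwise we treat the two terms of $\mathcal D$ separately and use the larger one.

**Step 1: The functions.** For $r\ge1$, let $N_0=\lfloor L/(2\Gamma^r)\rfloor$ and $N_i=\Gamma^iN_0$. For large $L$ we have $L/4\le N_r\le L/2$ and $N_1+\dots+N_r<L$.

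For $1\le\tau\le N_0$, let $F_0:V^{N_0}\to\{0,1\}$ be the parity of the first bits of the first $\tau$ tokens. Let $F_i=F_{i-1}\circ\operatorname{Dec}$ on $V^{N_i}$. The function $(-1)^{F_0}$ is orthogonal to all functions of degree below $\tau$, so $\deg_\varepsilon F_0\ge\tau$ for every $\varepsilon<1/2$.

Apply Lemma 4 with errors $\varepsilon_i=\frac12-(i+1)L^{-2}$. Since $\sum_jj2^{-j}\le2$,

$$\deg_{\frac12-\frac1{2L}}F_r\ge\tau^{2^{-r}}\prod_{j=1}^r(N_r/\Gamma^j)^{2^{-j}}\ge\tau^{2^{-r}}(L/4)^{1-2^{-r}}\Gamma^{-2}.\tag{8}$$

- For the first term of $\mathcal D$, take $r=k+\sigma$, $\tau=1$ and $I_0=\{L+T\}$.
- For the second term, with $k,T\ge1$, take $r=k$, $\tau=\min(T,N_0)$ and $I_0=\{L+1,\dots,L+\tau\}$. Here $\tau\ge T/(4\Gamma^r)$, so $\tau^{2^{-r}}\ge T^{2^{-r}}/(2\sqrt\Gamma)$.

In both cases (8) gives the required bound. It remains to compute $F_r$.

**Step 2: Layout.** Place consecutive segments $I_r,\dots,I_1$, of lengths $N_r,\dots,N_1$, at the start of the prompt. The argument of $F_r$ is the content of $I_r$. The positional encoding contains the indicator $\chi_t^i$ of each segment $I_i$. At the $l$-th position of $I_{i-1}$ it also lists, as vectors in $\{\pm1\}^b$, the symbols that $\operatorname{Dec}:V^{N_i}\to V^{N_{i-1}}$ assigns to its $l$-th output token.

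For $i=r,\dots,1$ in turn, we write a vector $\xi_t^i$ into fresh residual coordinates. On $I_i$ these vectors spell, in signs, the word obtained after $r-i$ applications of $\operatorname{Dec}$. Elsewhere they are zero. The initial ReLU block produces $\xi^r$, since each coordinate is a function of two bits. Layers not used below write nothing.

**Step 3: One attention layer applies $\operatorname{Dec}$.** Use $20b^2$ heads, one for each entry of the symbol list. If that entry is $a_t$ at position $t$, the head has values $\chi_j^i$ and scores

$$s_{tj}=3b\big(\langle a_t,\xi_j^i\rangle+(b-1)(1-\chi_j^i)\big).$$

These scores are dot products of affine functions of the residual stream.

Let $t\in I_{i-1}$. The causal mask contains all of $I_i$ and the position $t\notin I_i$. The expression in parentheses equals $b$ at occurrences of $a_t$ in $I_i$, equals $b-1$ outside $I_i$, and is at most $b-2$ elsewhere. So the head is within $2Le^{-3b}\le L^{-2}$ of $[a_t\text{ occurs in }I_i]$.

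Let $\Sigma$ be the sum of the $20b$ heads belonging to one bit. For large $L$, we have $\Sigma\ge20b-1/4$ if the bit is 1, and $\Sigma\le20b-3/4$ otherwise. Put

$$y=2\Sigma-40b+\tfrac12-2(1-\chi_t^{i-1}).$$

Then $\operatorname{ReLU}(y+1)-\operatorname{ReLU}(y)$ equals the bit on $I_{i-1}$ and vanishes elsewhere. Doubling it and subtracting $\chi_t^{i-1}$ gives a coordinate of $\xi_t^{i-1}$. In the final application, from $I_1$ to $I_0$, only the first bit of each token is needed.

**Step 4: An S6 layer performs the final application.** If $r=k+1$, the attention layers produce $\xi^1$, and one bit remains to be computed. Use an $\mathsf S$ layer above them. For each of the bit's $20b$ symbols $a$, take a channel with $A=-1$, constant value 1, and

$$\Delta_t=\operatorname{softplus}\big(3b(\langle a,\xi_t^1\rangle-b+1)\big).$$

Its final state is $1-\exp(-\sum_t\Delta_t)$. This is at least $1-e^{-3b}$ if $a$ occurs in $I_1$, and at most $2Le^{-3b}$ otherwise. The same ReLU block recovers the bit exactly.

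**Step 5: Output.** In the first case, the scratchpad is constant and the bit at position $L+T$ is $F_r$.

In the second case, the last ReLU block adds the computed bit, modulo 2, to the first bit of the current token at positions $t>L$. It returns 0 at $t=L$. The result is emitted as the first bit of the next token, by affine logits with margin at least 1. The scratchpad thus carries a running parity, and the result at position $L+T$ is $F_r$.

The residual stream stays in $[-1,1]^d$. The width, head count and weights are polynomial in $b$, so the size is at most $(\log L)^C$. ∎

## B. Limitations

The results are asymptotic, and the factor $(\Lambda\log L/\varepsilon)^{CQ^3}$ is too large to constrain deployed models numerically. The lower bounds use a vocabulary of order $L$ and length-dependent positional encodings. We do not determine the exponents of multi-layer attention for a constant vocabulary.

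The scratchpad bound assumes greedy decoding with a margin and does not cover sampled tokens. Recurrences with input-dependent signs, rotations or non-diagonal transitions lie outside the model. Finally, degree is only one measure of expressivity: equal exponents do not imply that two architectures simulate each other, and the constructions say nothing about what training finds.
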